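# When does the instrumented Cox score estimate the populational-average hazard ratio?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple instrumental variable estimator of the marginal hazard ratio replaces the treatment by the instrument in the partial likelihood score. It has been reported to be consistent, approximately unbiased, and inconsistent. In this work, we determine the populations in which it is valid. The score is asymptotically unbiased for every treatment assignment mechanism if and only if, within each stratum of the unmeasured confounder, the expected martingale residual does not depend on the treatment. This condition allows genuine confounding. For a non-null effect, however, it excludes additive hazards, multiplicative frailties and rank-preserving models, unless the confounder has no effect on survival. We then find all the possible limits of the estimator for a binary treatment, under rank similarity and a monotone instrument. Without censoring, a true hazard ratio $\theta\in(1,\sqrt2)$ can produce exactly the limits in $(1,1/(2-\theta^2))$. From $\sqrt2$ on there is no upper bound, and the limiting equation can lack a solution if and only if $\theta>2$. Finally, we show that the censoring scheme of a published simulation study cancels the first-order bias of the estimator.

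## 1 Introduction

The marginal structural Cox model [1, 2] compares the hazards that a whole population would have under different treatments. When treatment depends on unmeasured prognostic factors, its parameter is not recovered by the partial likelihood, and it is natural to look for an instrumental variable. MacKenzie et al. [3] proposed making the instrument orthogonal to the Cox martingale residuals. Their equation is as simple as the ordinary score and accepts continuous treatments and instruments. We call it the *instrumented score*.

Its status is unclear. It was motivated by a model in which the confounder acts additively on the hazard (see also [4]). Wang et al. [5] observed that it is only approximately unbiased, hence inconsistent, and found that it had no solution in their data. Martínez-Camblor, MacKenzie and O'Malley [6] later gave a consistency theorem, under independence assumptions which condition on the treatment received. In their simulations the estimator behaved well, with somewhat more bias for large effects. Other estimators are known to be consistent under additional restrictions: on compliance [5], or on the ranks of the potential failure times, as in Tedesco, Beyhum and Van Keilegom [7], who build on [8]. The hazard ratio among compliers can also be estimated [9]. As far as we know, none of these works says which restriction would make the instrumented score correct, or how far from the truth its limit can be.

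In this work, we answer both questions. The restriction is an absence of interaction on the scale of martingale residuals, and it is necessary as well as sufficient. Under rank similarity, the setting of the simulations in [6], we obtain the exact set of possible limits.

The paper is organized as follows. Section 2 contains the notation and the assumptions. Section 3 characterizes the populations in which the score is unbiased. Section 4 gives the range of the estimator under rank similarity. Sections 5 and 6 return to the Monte Carlo design and to the vascular surgery example of [6]. All proofs are in the Appendix.

## 2 General framework and notation

Let $X\in\mathcal X\subset\mathbb R$ be the treatment, $W$ the instrument, $U$ the unmeasured confounder, and $T$ and $C$ the failure and censoring times. We observe $X$, $W$, $Z=\min(T,C)$ and $\Delta=I(T\le C)$. We write $Y(t)=I(Z\ge t)$ and $N(t)=I(Z\le t,\Delta=1)$.

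A *population* consists of the law of $U$ and of jointly measurable survival functions $S_x(t|u)$, with $S_x(0|u)=1$, which satisfy the marginal Cox model
$$\mathbb E\{S_x(t|U)\}=\exp\{-\theta_x\Lambda(t)\},\qquad \theta_x=e^{\beta_Xx}.$$
Here $\Lambda$ is continuous and increases strictly from $0$ to $\infty$. The score depends on the times only through their order, so we measure time in units of $\Lambda$ and set $\Lambda(t)=t$.

Except in Section 5, $C$ is independent of $(T,X,W,U)$. We put $G(t)=P(C\ge t)$ and $\tau=\sup\{t:G(t)>0\}\in(0,\infty]$.

A *design* consists of the law of $W$ and the law of $X$ given $(U,W)$, subject to the following assumptions.

**Assumption 1.** $W$ is independent of $U$.

**Assumption 2.** $P(T>t\,|\,X=x,U=u,W=w)=S_x(t|u)$.

**Assumption 3.** $\mathbb EW=0$, $\mathbb EW^2<\infty$ and $P(\Delta=1)>0$. The treatment is bounded and has a conditional density, given $(U,W)$, with respect to a $\sigma$-finite measure.

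The first two are the usual independence and exclusion conditions. The third covers discrete and continuous treatments and makes $T$ absolutely continuous. Centering $W$ does not change the score.

In [6] it is assumed instead that $W$ is independent of $U$ *given* $X$. This is a different requirement, because conditioning on a common effect usually creates dependence. Together with Assumption 1 and a binary treatment, it would force $P(X=1|U=u,W=w)$ to factorize in $u$ and $w$. The probit model simulated in [6] does not factorize.

When $X$ takes two values $x_0$ and $x_1$, let
$$p(u)=P(X=x_1|U=u),\qquad c(u)=\mathbb E\{W\,I(X=x_1)|U=u\}.$$
The design is *monotone* if $c\ge0$ and $\mathbb Ec(U)>0$. This holds when a relevant instrument never pushes anybody away from $x_1$ [10].

For an iid sample, the instrumented score is
$$\mathscr U_n^W(\beta)=\sum_{i=1}^n\int_0^\infty\left\{w_i-\frac{\sum_jw_jY_j(t)e^{\beta x_j}}{\sum_jY_j(t)e^{\beta x_j}}\right\}dN_i(t).$$
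As for misspecified Cox models [11], its behavior is governed by its population version. Define
$$\bar w(\beta,t)=\frac{\mathbb E\{WY(t)e^{\beta X}\}}{\mathbb E\{Y(t)e^{\beta X}\}},\qquad B(t)=\int_0^t\frac{\mathbb E\{dN(s)\}}{\mathbb E\{Y(s)e^{\beta X}\}},$$
so that $B$ is the limit of the Breslow estimator at $\beta$. Then put
$$\Psi(\beta)=\mathbb E[\Delta\{W-\bar w(\beta,Z)\}]=\mathbb E[W\{\Delta-e^{\beta X}B(Z)\}].\tag{1}$$

**Lemma 1.** Almost surely, $n^{-1}\mathscr U_n^W\to\Psi$ uniformly on compact sets. If $\mathcal X=\{0,1\}$ and the design is monotone, $\Psi$ is strictly decreasing.

Hence $\Psi(\beta_X)=0$ is necessary for any sequence of solutions to be consistent. In the monotone binary case it is also sufficient. In that case $\Psi$ has at most one zero, $\beta^*$. In any compact interval having $\beta^*$ in its interior, solutions eventually exist and converge to $\beta^*$.

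We call $\theta^*=e^{\beta^*}$ the *limit of the estimator*. We write $\theta^*=\infty$ when $\Psi>0$ everywhere; then each bounded interval eventually contains no solution.

## 3 The populations in which the score is unbiased

Consider the function
$$K_x(t|u)=S_x(t|u)+\theta_x\int_0^tS_x(s|u)\,ds .$$
In stratum $u$ and under treatment $x$, the martingale residual $I(T\le t)-\theta_x\min(T,t)$ has mean $1-K_x(t|u)$. The marginal Cox model says that this mean averages to zero over the strata.

**Theorem 1.** Fix a population and a censoring distribution. The following statements are equivalent.

(a) $\Psi(\beta_X)=0$ for every design.

(b) $\Psi(\beta_X)=0$ for every monotone design with two treatment levels, $W=\pm1$, and treatment probabilities bounded away from $0$ and $1$.

(c) For all $x,x'\in\mathcal X$, almost surely,
$$K_x(t|U)=K_{x'}(t|U)\qquad\text{for all }t<\tau.\tag{2}$$

Moreover, suppose that (2) fails for a pair $x_0,x_1$, and fix a bounded non-degenerate instrument. Among the assignment functions $P(X=x_1|U,W)$ on this pair that are bounded away from $0$ and $1$, those with $\Psi(\beta_X)\ne0$ form an open and dense set for the uniform norm. $\square$

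Necessity is the less expected part. The score is a single number, integrated over the whole follow-up, and the censoring distribution is not allowed to vary. Its unbiasedness nevertheless forces an identity at every time and in every stratum. For $\beta_X\ne0$ the proof uses only designs with constant $c$. The compliance assumption of Wang et al. [5] therefore does not rescue this estimator.

Solving (2) gives
$$S_x(t|u)=S_{x'}(t|u)-(\theta_x-\theta_{x'})\int_0^te^{-\theta_x(t-s)}S_{x'}(s|u)\,ds.\tag{3}$$
When $\tau=\infty$, Laplace transforms give a simple interpretation. Let $L_x(z|u)=\int_0^\infty e^{-zt}S_x(t|u)\,dt$ be the life expectancy discounted at rate $z$, on the time scale $\Lambda$. Then (2) is equivalent to
$$\frac{L_x(z|u)}{L_{x'}(z|u)}=\frac{z+\theta_{x'}}{z+\theta_x}\qquad(z>0).$$
That is, at each discount rate, the treatment must multiply life expectancy by the same factor in all strata.

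Confounded populations of this kind exist. Take $\mathcal X$ bounded, $\nu>\sup_x\theta_x$, and a centered $U$ with $\theta_x-\nu\le U\le\theta_x$ for all $x$. Then
$$S_x(t|u)=e^{-\theta_xt}+u\,\frac{e^{-\theta_xt}-e^{-\nu t}}{\nu-\theta_x}$$
is a survival function with initial hazard $\theta_x-u$. It has $K_x(t|u)=1+u(1-e^{-\nu t})/\nu$, which is free of $x$. The familiar models, however, are excluded.

**Corollary 1.** Let $\beta_X\neq0$ and assume (2). Suppose that the population also has one of these structures:

(i) additive confounding of the hazard, $S_x(t|u)=e^{-\theta_xt}A(t,u)$;

(ii) no additive effect modification (compare [12]), that is, $S_x(t|u)-S_{x'}(t|u)$ is free of $u$;

(iii) rank similarity [8], $S_x(t|u)=R(\theta_xt|u)$.

Then $S_x(t|U)=e^{-\theta_xt}$ almost surely for $t<\tau$, so there is no confounding during the follow-up. $\square$

Case (i) is the model for which the score was proposed. Case (iii) includes rank preservation. It also includes every multiplicative frailty model $S_x(t|u)=\exp\{-uH_x(t)\}$, $U>0$, compatible with the marginal Cox model. Indeed, if $\mathcal L$ is the Laplace transform of $U$, then $H_x(t)=\mathcal L^{-1}(e^{-\theta_xt})$.

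Condition (2) also limits how prognostic the confounder may be, and the limit tightens as the treatment effect grows.

**Corollary 2.** Assume (2) and let $\rho=\theta_{x'}/\theta_x<1$. Then, almost surely,
$$1-S_x(t|U)\ \ge\ (1-\rho)\,(1-e^{-\theta_xt})\qquad(t<\tau).$$
For a binary treatment and $\tau<\infty$, equality can hold on a stratum of positive probability. $\square$

In words, under the worse treatment no stratum can have a risk below the fraction $1-\rho$ of the population risk.

## 4 The limit of the estimator under rank similarity

Let $\mathcal X=\{0,1\}$ and let $\theta=e^{\beta_X}$ be the true hazard ratio. Assume rank similarity and put $V=\theta^XT$. Given $(U,X,W)$, the survival function of $V$ is $R(\cdot|U)$. Thus $V$ is a unit exponential variable independent of $W$, and $\mathbb E(WX|V)=\mathbb E\{c(U)|V\}$. We may therefore take $V$ itself as the confounder, with $T=V/\theta^X$, and monotone designs remain monotone. From now on, $p$ and $c$ are functions of $v$.

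**Theorem 2.** Fix $\theta>1$, and let the rank similar population and the monotone design vary.

(i) Without censoring, the set of possible limits $\theta^*$ is exactly
$$\begin{cases}\big(1,\ 1/(2-\theta^2)\big)&\text{if }1<\theta<\sqrt2,\\[2pt] (1,\infty)&\text{if }\sqrt2\le\theta\le2,\\[2pt] (1,\infty]&\text{if }\theta>2.\end{cases}$$

(ii) Under any censoring distribution, $\theta^*\ge1$. If everybody is censored at a fixed time $\tau<1$, the set of possible limits is $[1,\infty]$ for every $\theta>1$. $\square$

Protective treatments are covered by exchanging the two labels, which replaces $(\theta,\theta^*)$ by $(1/\theta,1/\theta^*)$.

The estimator thus never reverses the direction of the effect, but its magnitude is poorly controlled. With complete follow-up, a true hazard ratio of $1.2$ can produce any limit between $1$ and $1/0.56\approx1.79$. A true value of $1.4$ can produce any limit between $1$ and $25$. The condition $\tau<1$ means that the risk under the better treatment is below $1-e^{-1}\approx63\%$ at the end of the study. In that case the direction is all that is guaranteed.

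The theorem also shows that the lack of a solution need not be a small-sample problem. The designs we use to approach the upper ends have an instrument which moves few subjects. In contrast, the limit $\theta^*=1$ in (ii) occurs with an instrument that decides the treatment of a fraction $e^{-\theta\tau}$ of the population.

## 5 The Monte Carlo design revisited

The simulations in [6] are rank preserving. They take $U$ unit exponential, an independent $\Gamma\sim\text{Gamma}(3,1)$, and $V=-\log\{1-F_4(U+\Gamma)\}$, where $F_4$ is the Gamma$(4,1)$ distribution function. The treatment is
$$X=I\{\alpha_U(U-1)+\alpha_WW+\epsilon<0\},\tag{4}$$
with $W$ and $\epsilon$ independent standard normal variables. After a possible change of sign of $W$, this design is monotone.

The censoring is unusual, since it is accelerated by the treatment exactly as the failure time is. Let $C_0$ be an independent exponential variable with rate $\gamma>0$. We call $C=C_0/\theta^X$ *rescaled* censoring, and $C=C_0$ *common* censoring. The study [6] uses the former, with $\gamma=1$.

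**Theorem 3.** Fix the law of $(V,W,X)$ in a monotone design, and let $T=V/\theta^X$.

(i) Under rescaled censoring, $\beta^*/\beta_X\to1$ as $\beta_X\to0$.

(ii) Under common censoring, as $\beta_X\to0$,
$$\frac{\beta^*}{\beta_X}\longrightarrow\kappa=(1+\gamma)\,\frac{\mathbb E\{c(V)\,\gamma Ve^{-\gamma V}\}}{\mathbb E\{c(V)(1-e^{-\gamma V})\}}.\tag{5}$$
As the design varies, $\kappa$ takes exactly the values in $(0,1+\gamma)$.

(iii) In design (4), with $\alpha_U>0$, $\alpha_W\ne0$ and rescaled censoring with $\gamma=1$, $\Psi(\beta_X)$ tends to a strictly negative limit as $\beta_X\to\pm\infty$. The estimator is therefore inconsistent whenever $|\beta_X|$ is large enough. $\square$

Parts (i) and (iii) agree with the pattern reported in [6]: little bias for moderate effects and more for large ones. Part (ii) shows that the first finding depends on the censoring scheme. With common censoring, the bias is in general of the same order as the effect. The upper end, $1+\gamma$, is the reciprocal of the probability of observing a failure when $\beta_X=0$.

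## 6 Practical implications

The carotid revascularization study in [6] has 1,582 events among 23,702 patients, about one in fifteen. The instrumented score gave a hazard ratio of $0.63$. If this were the true value, Corollary 2 would make condition (2) require that no group of patients has a risk under transfemoral stenting below 37% of the average. Clinicians can judge such a requirement.

The instrument in that study is strong: after dichotomization, it agrees with the treatment in about 92% of the patients. Strength alone does not remove the bias. Take $\gamma=14$, which gives one event in fifteen. Let an instrument $W=\pm1$ decide the treatment of 83% of the population, which gives a similar agreement.

If the remaining 17% are those with the smallest $V$, formula (5) gives $\kappa\approx0.26$. If they are those with the largest $V$, it gives $\kappa\approx1.22$. A small log hazard ratio is then either reduced to about a quarter or inflated by about a fifth, depending on who ignores the instrument. These are calculations in a stylized model, not a reanalysis of the registry.

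## 7 Discussion

The instrumented score does have an exact causal justification, condition (2), and no weaker condition on the population works for all designs. The condition holds when the treatment has no effect in any stratum. Under rank similarity and monotonicity, the estimator also respects the direction of the effect. For estimating its size, an analyst who believes in rank similarity or in homogeneous compliance should prefer the procedures designed for those assumptions [5, 7].

Some questions remain. We have studied limits, not limiting distributions, and we have not included measured covariates. Theorem 1 assumes that censoring is unrelated to the treatment. Theorem 2 concerns binary treatments and ranges over instruments of every strength. A sharp version for a given strength would turn it into a sensitivity analysis.

## Appendix

### Proofs of the results

*Proof of Lemma 1.*

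On a compact set of values of $\beta$, we have $M^{-1}\le e^{\beta X}\le M$ for some $M$. The ratio in the score at time $z_i$ is then bounded by $M^2m_i$, where $m_i$ is the mean of $|w_j|$ over the risk set. Almost surely, no failure is tied with another observation. Ordering the sample by decreasing time, Hardy's inequality gives $\sum_i\delta_im_i^2\le4\sum_iw_i^2$.

Given $\varepsilon>0$, choose $t_0$ with $P(Z\ge t_0)>0$ and $P(\Delta=1,Z>t_0)<\varepsilon$. By the Cauchy–Schwarz inequality, the failures after $t_0$ contribute at most $(1+2M^2)(\varepsilon\,\mathbb EW^2)^{1/2}+o(1)$ to $n^{-1}\mathscr U_n^W$. The integral form of Hardy's inequality gives the same bound for $\Psi$. It also justifies the use of Fubini's theorem in (1). On $[0,t_0]$, the ratio converges uniformly to $\bar w$ by the Glivenko–Cantelli theorem. The first claim follows.

For a binary treatment, let $\tilde y_x(t)=P(X=x,Z\ge t)$ and $a_x(t)=\mathbb E\{c(U)P(Z\ge t|X=x,U)\}\ge0$. Since $\mathbb E(W|U)=0$,
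$$\bar w(\beta,t)=\frac{e^\beta a_1(t)-a_0(t)}{\tilde y_0(t)+e^\beta\tilde y_1(t)}.$$
Its derivative in $\beta$ has the sign of $a_1\tilde y_0+a_0\tilde y_1\ge0$. This is positive just after the left endpoint of the support of $T$, because $\mathbb Ec(U)>0$ and $T$ is continuous. Failures are observed there with positive probability, so $\Psi$ is strictly decreasing. Both arguments also apply to rescaled censoring. $\square$

*Proof of Theorem 1.*

(c) implies (a). Let $K=K_{x'}$ for a fixed $x'$. The marginal model gives $\mathbb EK(t|U)=1$. By Assumption 3 and Fubini's theorem, $K_X(t|U)=K(t|U)$ almost surely for $t<\tau$. Hence the residual $M(t)=I(T\le t)-\theta_X\min(T,t)$ satisfies
$$\mathbb E\{M(t)|W\}=1-\mathbb E\{K(t|U)|W\}=0 .$$
Censoring is independent, so
$$\mathbb E\{dN(t)\}=\mathbb E\{Y(t)\theta_X\}\,dt,\qquad \mathbb E\{W\,dN(t)\}=\mathbb E\{WY(t)\theta_X\}\,dt.$$
Substituting in (1) gives $\Psi(\beta_X)=0$. That (a) implies (b) is immediate.

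(b) implies (c). Fix two levels $x_0,x_1$, and use the subscripts $0$ and $1$ for them. For a bounded function $\varphi$, define
$$S_j^\varphi(t)=\mathbb E\{\varphi(U)S_j(t|U)\},\qquad b^\varphi=\theta_1S_1^\varphi-\theta_0S_0^\varphi,\qquad d^\varphi=-(S_1^\varphi-S_0^\varphi)'-b^\varphi .$$
The derivative exists almost everywhere, because $S_j^\varphi$ is the tail of a signed measure dominated by $\|\varphi\|_\infty\theta_je^{-\theta_jt}dt$. With $D(t)=\theta_0e^{-\theta_0t}+\theta_1e^{-\theta_1t}$, both $|b^\varphi|$ and $|d^\varphi|$ are at most $2\|\varphi\|_\infty D$. Also, $d^1=0$ and
$$\mathbb E[\varphi(U)\{K_1(t|U)-K_0(t|U)\}]=-\int_0^td^\varphi(s)\,ds .$$
By right-continuity in $t$, it suffices to prove that $d^\varphi=0$ almost everywhere on $(0,\tau)$ for each bounded $\varphi\geq0$.

In a design on these two levels, put $D_p(t)=\mathbb E\{\theta_XI(T\ge t)\}=\theta_0e^{-\theta_0t}+b^p(t)$. Conditioning on $U$ gives
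$$\mathbb E\{dN\}=G(D_p+d^p)\,dt,\qquad \mathbb E\{W\,dN\}=G(b^c+d^c)\,dt,\qquad \bar w(\beta_X,\cdot)=b^c/D_p .$$
Therefore
$$\Psi(\beta_X)=\int_0^\tau G\left\{d^c-\frac{b^c\,d^p}{D_p}\right\}dt.\tag{6}$$
If $p$ takes values in $[\delta,1-\delta]$, then $D_p\ge\delta D$, and the integrand is bounded by a multiple of $D$.

Take $W=\pm1$ and $P(X=x_1|U,W)=\pi+\varepsilon\varphi(U)+\eta W\psi(U)$. Here $\pi\in(0,1)$, $\psi\ge0$ is bounded with positive mean, and $\varepsilon\ge0$ and $\eta>0$ are small. Then $p=\pi+\varepsilon\varphi$, $c=\eta\psi$ and $d^p=\varepsilon d^\varphi$, and (6) vanishes by (b). The choice $\varepsilon=0$ gives $\int G\,d^\psi dt=0$. Dividing the remaining term by $\varepsilon\eta$ and letting $\varepsilon\to0$, we obtain
$$\int_0^\tau G\,\frac{b^\psi d^\varphi}{D_\pi}\,dt=0\qquad\text{for all }\pi\in(0,1).\tag{7}$$

Suppose first that $\beta_X\ne0$, and take $\psi=1$. The function
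$$\zeta(t)=\frac{b^1(t)}{D(t)}=\frac{\theta_1e^{-\theta_1t}-\theta_0e^{-\theta_0t}}{\theta_1e^{-\theta_1t}+\theta_0e^{-\theta_0t}}$$
is continuous and strictly monotone, with values in $(-1,1)$. Moreover, $2D_\pi=D\{1+(2\pi-1)\zeta\}$. Expanding (7) in powers of $2\pi-1$ gives $\int_0^\tau G\zeta^{k+1}d^\varphi dt=0$ for all $k\ge0$. By the Weierstrass theorem and the injectivity of $\zeta$, the finite signed measure $G\zeta d^\varphi dt$ is zero. Since $\zeta$ vanishes at most once, $d^\varphi=0$ almost everywhere on $(0,\tau)$.

Suppose now that $\beta_X=0$. We may assume $\mathbb E\varphi(U)>0$ and take $\psi=\varphi$. Here $D_\pi=e^{-t}$. The function $h(t)=e^tb^\varphi(t)$ is bounded and Lipschitz, with $h(0)=0$ and $d^\varphi=-e^{-t}h'$. If $E$ is a unit exponential variable independent of $C$, equation (7) reads
$$0=\int_0^\tau G(t)e^{-t}h(t)h'(t)\,dt=\tfrac12\,\mathbb E\{h(\min(C,E))^2\}.$$
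The support of $\min(C,E)$ contains $(0,\tau)$. Thus $h=0$ there, and again $d^\varphi=0$.

For the last statement, (6) is continuous in the assignment function, so the set in question is open. If (2) fails, the preceding argument provides $(p^*,c^*)$ for which (6) is not zero, with $p^*$ bounded away from $0$ and $1$. Since (6) is linear in $c$, we may shrink $c^*$. Then $p^*(u)+wc^*(u)/\mathbb EW^2$ is an admissible assignment function for the given instrument, and it realizes $(p^*,c^*)$.

Join any admissible assignment function to this one by a segment. Along it, $p$ and $c$ are affine in the parameter and $D_p\ge\delta D$ for some $\delta>0$. Hence (6) is analytic in a neighborhood of the parameter interval $[0,1]$. It is not identically zero, so it has finitely many zeros. This proves density. $\square$

*Proof of Corollary 1.*

Take two levels with $\theta_x>\theta_{x'}$, and a value $u$ for which (2) holds.

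(i) Integration by parts gives $K_x(t|u)=1+\int_0^te^{-\theta_xs}A(ds,u)$. Thus $(e^{-\theta_xs}-e^{-\theta_{x'}s})A(ds,u)=0$ on $(0,\tau)$, and $A(t,u)=1$ there.

(ii) The function $\delta(t)=S_x(t|u)-e^{-\theta_xt}$ is the same for both levels, and $K_x=1+\delta+\theta_x\int_0^t\delta$. So (2) gives $\int_0^t\delta=0$ for $t<\tau$, and $\delta=0$ by right-continuity.

(iii) We have $K_x(t|u)=k(\theta_xt)$, where $k(s)=R(s|u)+\int_0^sR(r|u)\,dr$. Hence $k(s)=k(s\theta_{x'}/\theta_x)$ for $s<\theta_x\tau$. Iterating, $k(s)=k(0+)=1$. The only solution of this equation is $R(s|u)=e^{-s}$. $\square$

*Proof of Corollary 2.*

By (2), the difference $\delta=S_x(\cdot|u)-S_{x'}(\cdot|u)$ solves $\delta'+\theta_x\delta=-(\theta_x-\theta_{x'})S_{x'}(\cdot|u)$ with $\delta(0)=0$. This is (3). Using $S_{x'}(s|u)\ge S_{x'}(t|u)$ in the integral,
$$S_x(t|u)\le S_{x'}(t|u)\{1-(1-\rho)(1-e^{-\theta_xt})\},$$
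which implies the bound.

For equality, take a stratum of probability $q<e^{-\theta_x\tau}$. On $[0,\tau]$, give it $S_{x'}=1$ and $S_x=1-(1-\rho)(1-e^{-\theta_xt})$, which satisfy (3). The marginal model determines the curves of the complementary stratum. They are positive and decreasing on $[0,\tau]$, and they satisfy (2) by linearity. After $\tau$, give both strata the marginal hazards. $\square$

*Proof of Theorem 2.*

Let $y_0(t)=P(X=0,V>t)$ and $y_1(t)=P(X=1,V>\theta t)$. Put $F=1-y_0-y_1$ and $H=-\log(1-F)$. Since $V/\theta\le T\le V$, we have $t\le H(t)\le\theta t$. For a candidate hazard ratio $\omega=e^\beta$, the Breslow limit on $[0,\tau)$ is
$$B_\omega(t)=\int_0^t\frac{dF}{y_0+\omega y_1}.$$
Conditioning on $V$ in (1) gives $\Psi(\log\omega)=\mathbb E\{c(V)g_\omega(V)\}$, where
$$g_\omega(v)=G(v/\theta)-G(v)+\int_0^vG\,dB_\omega-\omega\int_0^{v/\theta}G\,dB_\omega.\tag{8}$$
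Without censoring, $g_\omega(v)=B_\omega(v)-\omega B_\omega(v/\theta)$.

*Step 1: the lower bound.* Clearly $g_1\ge0$, so $\theta^*\ge1$. Without censoring,
$$g_1(v)=H(v)-H(v/\theta)\ge P(X=0,\ v/\theta<V<v).$$
By Lebesgue's differentiation theorem, this is positive for almost every $v$ with $p(v)<1$. That includes almost every $v$ with $c(v)>0$. Hence $\theta^*>1$.

Steps 2 to 4 assume no censoring.

*Step 2: the upper bound for $\theta<\sqrt2$.* For $\omega>1$ we have $dH/\omega\le dB_\omega\le dH$. Therefore
$$\begin{aligned}g_\omega(v)&=\{B_\omega(v)-B_\omega(v/\theta)\}-(\omega-1)B_\omega(v/\theta)\\&\le H(v)-(2-1/\omega)H(v/\theta)\ \le\ \frac v\theta\left(\theta^2-2+\frac1\omega\right).\end{aligned}$$
Equality throughout would require both $H(v/\theta)=v/\theta$ and $B_\omega(v/\theta)=H(v/\theta)/\omega$. The first means that everybody with $v/\theta<V<v$ is untreated. Then $y_0>0$ on $[0,v/\theta]$, which contradicts the second. So $g_\omega<0$ at $\omega=1/(2-\theta^2)$, and $\theta^*$ lies below this value.

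*Step 3: a solution exists for $\theta\le2$.* As $\omega$ increases, $B_\omega$ decreases and $\omega B_\omega$ increases. Thus $g_\omega(v)$, which is at most $\theta v$ for $\omega\geq1$, decreases to
$$g_\infty(v)=I_1-I_2,\qquad I_1=\int_0^vI(y_1=0)\,\frac{dF}{y_0},\qquad I_2=\int_0^{v/\theta}\frac{dF}{y_1}.$$
By monotone convergence, it suffices to show that $g_\infty(v)<0$ for every $v>0$.

Let $s\in(0,\infty]$ be the first zero of $y_1$. If $s\le v/\theta$, then $I_2\ge\int_0^s(-dy_1)/y_1=\infty$. If $s>v$, then $I_1=0<I_2$.

Otherwise $v/\theta<s\le v$. Put $q=e^{-v}$ and $m=y_0(v)$, so that $y_1(v/\theta)=q-m>0$. Nobody with $V>\theta s$ is treated, and $\theta s>v$. Hence $m\ge e^{-\theta s}\ge e^{-2s}$, and $q\le e^{-s}\le\sqrt m$. Since $y_0(s)-m\le e^{-s}-q$,
$$I_1=\log\frac{y_0(s)}{m}\le\log\left(1+\frac{\sqrt m-q}{m}\right).$$
For $t\le v/\theta$ we have $y_1(t)\le q-m+F(v/\theta)-F(t)$. Also $F(v/\theta)\ge1-e^{-v/\theta}\ge1-\sqrt q$. Consequently,
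$$I_2\ge\log\left(1+\frac{1-\sqrt q}{q-m}\right).$$
Finally, $m<q\le\sqrt m$ gives
$$\frac{\sqrt m-q}{m}=\frac{1-q/\sqrt m}{\sqrt m}<\frac{1-\sqrt q}{\sqrt m}<\frac{1-\sqrt q}{q-m},$$
so that $I_1<I_2$.

*Step 4: all the stated values occur.* Let $W=\pm1$. Start from a rule that assigns the treatment as a step function of $V$, and fix $v$. Modify the rule by setting $X=(1+W)/2$ when $|V-v|<\eta$. The resulting design is monotone, with $c=1/2$ in this window and $c=0$ elsewhere.

As $\eta\to0$, the functions $y_0$ and $y_1$ converge in total variation to those of the original rule, and $y_0+y_1\ge e^{-\theta t}$. So $B_\omega$ converges locally uniformly. For small $\eta$, $\Psi(\log\omega)$ thus has the sign of $g_\omega(v)$ under the original rule, provided the latter is not zero. Fix $\omega>1$.

*Rule A: treat if and only if $V<v$.* There are no failures in $(v/\theta,v)$, so $g_\omega(v)=(1-\omega)B_\omega(v/\theta)<0$.

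*Rule B: treat unless $v/\theta<V<v$.* Let $v\to\infty$ and put $a=e^{-v/\theta}-e^{-v}$. On $[0,v/\theta]$ we have $y_0=a$, while $y_1$ falls from $1-a$ to $e^{-v}$. Hence
$$\omega B_\omega(v/\theta)=\log\frac{a+\omega(1-a)}{a+\omega e^{-v}}=\frac v\theta+O(1).$$
On $[v/\theta,v]$ we have $y_0=e^{-t}-e^{-v}$, $y_1=e^{-\theta t}$ and $dF\ge-dy_0$. Bound $y_1$ by $e^{-v}$ before time $v-1$, and by $e^{-\theta(v-1)}$ afterwards. This gives
$$\begin{aligned}B_\omega(v)-B_\omega(v/\theta)&\ge\log\frac{a+\omega e^{-v}}{(e-1+\omega)e^{-v}}+\log\left\{1+\frac{(e-1)e^{-v}}{\omega e^{-\theta(v-1)}}\right\}\\&=\theta v-\frac v\theta+O(1).\end{aligned}$$
Thus $g_\omega(v)\ge(v/\theta)(\theta^2-2+1/\omega)+O(1)$. This is positive for large $v$ whenever $1/\omega>2-\theta^2$.

For each such $\omega>1$, we now have two monotone designs with opposite signs of $\Psi(\log\omega)$. Convex combinations of their assignment functions are monotone, and $\Psi(\log\omega)$ is continuous along them by dominated convergence. One of them has $\theta^*=\omega$.

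*Rule C, for $\theta>2$: with $s=v-1$, treat if and only if $V<v/\theta$ or $v<V<\theta s$.* For large $v$, the first zero of $y_1$ is $s$, and
$$I_1\ge\log\frac{e^{-s}-e^{-v}}{e^{-\theta s}}=(\theta-1)v+O(1).$$
No untreated subject fails before $v/\theta$, so
$$I_2=\log\frac{y_1(0)}{y_1(v/\theta)}\le-\log(e^{-v}-e^{-\theta s})=v+O(1).$$
Fix $v$ so large that $g_\infty(v)>0$. A narrow window at $v$ does not change $s$, and the denominators in $I_1$ and $I_2$ stay bounded away from zero. So $g_\infty$ remains positive on the window. Since $g_\omega\ge g_\infty$ for every $\omega$, we get $\theta^*=\infty$.

*Step 5: censoring at $\tau<1$.* If $c$ is supported on $(\theta\tau,\infty)$, then (8) gives $g_1=0$ on its support, and $\theta^*=1$.

Next, treat everybody, except in a narrow window at some $v\in(\tau,\min(1,\theta\tau))$. For $v'$ in the window and every $\omega$,
$$g_\omega(v')=1+B_\omega(\tau)-\omega B_\omega(v'/\theta)\ge1-\int_0^{v'/\theta}\frac{dF}{y_1}.$$
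The right-hand side tends to $1-v>0$ as $\eta\to0$. Hence $\theta^*=\infty$ for small $\eta$. Convex combinations of these two designs give every intermediate value, as in Step 4. $\square$

*Proof of Theorem 3.*

Write $dB_\omega=\lambda(t)\,dt$, with $y_0$ and $y_1$ as above. Under rescaled censoring,
$$\lambda(t)=\frac{\{1-p(t)\}e^{-(1+\gamma)t}+\theta\,p(\theta t)e^{-(1+\gamma)\theta t}}{e^{-\gamma t}y_0(t)+\omega e^{-\gamma\theta t}y_1(t)}.\tag{9}$$
Under common censoring, $\lambda$ is given by (9) with $\gamma=0$.

Fix $k$, set $\omega=\theta^k$, and let $\theta\to1$. In both cases $\lambda\to1$ locally in $L^1$, by the continuity of dilations in $L^1$. Also $\lambda(t)\le3e^{(1+\gamma)|\theta-1|t}$ for $\theta$ close to $1$.

Let $\mu$ be a measure on $(0,\infty)$ whose density is bounded by a multiple of $e^{-t}$. Fubini's theorem, Lebesgue's differentiation theorem and dominated convergence give
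$$\frac1{\beta_X}\int\left\{\int_{z/\theta}^z\lambda(t)\,dt\right\}\mu(dz)=\int\lambda(t)\,\frac{\int_t^{\theta t}d\mu}{\beta_X}\,dt\ \longrightarrow\ \int t\,\mu(dt).\tag{10}$$
The same holds with a factor $e^{-\gamma t}$ inserted next to $\lambda(t)$ and in the limit. We apply this to measures weighted by $c$, which is bounded by $\mathbb E|W|$.

(i) Put $Z_0=\min(V,C_0)$. Then $Z=Z_0/\theta^X$, and $\Delta=I(V\le C_0)$ does not involve $X$. Hence (1) becomes
$$\Psi(\log\omega)=\mathbb E[c(V)\{B_\omega(Z_0)-\omega B_\omega(Z_0/\theta)\}].\tag{11}$$
By (10), $\Psi(k\beta_X)/\beta_X\to(1-k)\,\mathbb E\{c(V)Z_0\}$. The left-hand side is continuous and decreasing in $k$ for either sign of $\beta_X$. Its zero, $\beta^*/\beta_X$, therefore exists for small $\beta_X$ and tends to $1$.

(ii) Use (8) with $G(t)=e^{-\gamma t}$. Together with (10), it gives
$$\frac{\Psi(k\beta_X)}{\beta_X}\longrightarrow(1+\gamma)\,\mathbb E\{c(V)Ve^{-\gamma V}\}-\frac k\gamma\,\mathbb E\{c(V)(1-e^{-\gamma V})\},$$
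and (5) follows as in (i). The ratio $\kappa/(1+\gamma)$ is a weighted mean of $\gamma v/(e^{\gamma v}-1)$, a function which decreases from $1$ to $0$. So it lies in $(0,1)$. Concentrating $c$ near small or large $v$, and taking convex combinations, gives every value in this interval.

(iii) Write $U+\Gamma=s(V)$, where $s$ is increasing. The bounds $e^{-s}\le1-F_4(s)\le16e^{-s/2}$ give $v\le s(v)\le2v+6$. The ratio $\xi=U/(U+\Gamma)$ is Beta$(1,3)$ and independent of $V$. With $\alpha=\alpha_U/(1+\alpha_W^2)^{1/2}$ and $\Phi$ the normal distribution function,
$$p(v)=\mathbb E\,\Phi[-\alpha\{s(v)\xi-1\}].$$
This function is strictly decreasing. It is at least $P\{\xi\le1/s(v)\}/2$. Since the density of $\xi$ is bounded, it is at most a constant times $1/s(v)$. Thus $(1+v)p(v)$ is bounded away from $0$ and $\infty$.

The hazards of $V$ among the untreated and among the treated are
$$h_0(v)=\frac{1-p(v)}{\mathbb E\{1-p(V)|V>v\}},\qquad h_1(v)=\frac{p(v)}{\mathbb E\{p(V)|V>v\}}.$$
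By the above, $h_0<1<h_1$ and $h_1$ is bounded.

At $\omega=\theta$ and $\gamma=1$, formula (9) makes $\lambda(t)$ a weighted mean of $h_0(t)$ and $h_1(\theta t)$. The weights are proportional to
$$e^{-t}P(X=0,V>t)\qquad\text{and}\qquad\theta e^{-\theta t}P(X=1,V>\theta t).$$
Let $\theta\to0$ or $\theta\to\infty$. For fixed $t>0$, the second weight is negligible relative to the first, so $\lambda(t)\to h_0(t)$. At $t=z/\theta$ with $z>0$ fixed, the first is negligible relative to the second, so $\lambda(z/\theta)\to h_1(z)$.

Since $\theta B_\theta(z/\theta)=\int_0^z\lambda(r/\theta)\,dr$ and $\lambda$ is uniformly bounded, dominated convergence in (11) yields
$$\Psi(\beta_X)\longrightarrow\mathbb E\left[c(V)\int_0^{Z_0}\{h_0(z)-h_1(z)\}\,dz\right]<0.\qquad\square$$
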